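# Exact Optimal Tracking Near a Singular Arc for Two-Input Driftless x-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats trajectory tracking with bounded inputs for driftless two-input systems with $n\ge3$ states. The systems are equivalent to chained form, and the second input does not enter the output velocity. The cost is quadratic in the tracking error and its derivative, with no relation imposed between the weights. Consider a singular arc on which the inputs are unsaturated and the output does not stop. For every nearby initial state, the problem is shown to have exactly one global minimizer. It consists of a bang-bang phase followed by an explicit feedback. For initial states off the singular manifold, the first phase has one arc if $n=3$ and infinitely many if $n$ is even. For odd $n\ge5$, it has one arc on a three-dimensional set and infinitely many elsewhere. For $n=3$, the candidate law of Buchinger, Hartl, Ecker and Schöberl is in general not optimal, and its loss is computed to fifth order.

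## I. Introduction

A basic task for a driftless system

$$\dot x=g_1(x)u^1+g_2(x)u^2,\qquad y=\varphi(x)\in\mathbb R^2,\tag{1}$$

is to make the output follow a reference $y_d(t)$. Differential flatness [2] provides explicit tracking laws, but does not by itself make them optimal. Pontryagin's maximum principle (PMP) accounts for a cost and for input bounds, but gives only necessary conditions [3].

Buchinger, Hartl, Ecker and Schöberl [1] combined the two approaches for $n=3$ states and weights satisfying $Q=\bar QM^{-1}\bar Q$. They found the costate on the singular arc in closed form. Their main theorem gives an optimal solution *candidate*, in which a bang input steers the state locally to the singular manifold. They do not prove that this candidate is optimal, and they name higher dimensions as future work. Linear structures in optimal tracking had earlier been studied by Löber [4].

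The approach to a singular arc is a classical subject. Fuller [5] showed that it can involve infinitely many switchings, and McDanell and Powers [6] gave a parity condition for regular junctions. Zelikin and Borisov [7] developed the theory of chattering at singular arcs of order two; see [8] for two-input systems. Lokutsievskiy [9] analyzed the optimal synthesis of nilpotent convex problems. The problem studied here is a nonconvex perturbation of Fuller's problem of order $n-2$, with an additional regular input. Uniqueness therefore does not follow from convexity. It is obtained from a weighted interpolation inequality that remains valid when switching times cluster.

For initial states near an unsaturated singular arc with nonzero output velocity, the contributions are

- existence and uniqueness of the global minimizer for every $n\ge3$ and unrelated weights,
- its bang-singular structure, with the sharp orders of the junction time and the cost, and a classification of the initial states that give finitely many switchings,
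- for $n=3$, the second-order correction to the law of [1] and the cost of omitting it.

For the steerable axle with $M=I$ and a large turning bound, the structure is also established for large initial heading errors.

## II. Notation and Preliminaries

The letters $c,C$ denote positive constants that do not depend on time or on the initial state, and $f\asymp g$ means $cg\le f\le Cg$. Controls that agree almost everywhere are identified.

### A. Differential Geometry

The state manifold has dimension $n\ge3$, and
$$q=n-2.$$
All vector fields and outputs are smooth, and $\mathrm L_g$ is the Lie derivative along $g$. Superscripts on $x,z,u,\varphi$ are indices.

### B. Optimal Control Problem

Consider the minimization of $E=\int_0^TL(t,X,v)\,dt$ subject to $\dot X=f(t,X,v)$, with smooth data, a compact control set, fixed $X(0)$ and free $X(T)$. Put $H=L+\lambda f$. By PMP [3], a minimizer is an *extremal*: for the solution of $\dot\lambda=-\partial_XH$, $\lambda(T)=0$, the control minimizes $H$ almost everywhere. Along an extremal, $dH/dt=\partial_tH$.

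Let a tilde mark another process with the same initial state, and write $\delta X=\tilde X-X$. Integration of $\frac{d}{dt}(\lambda\,\delta X)$ gives

$$\tilde E-E=\int_0^T\Big[H(t,\tilde X,\tilde v,\lambda)-H(t,X,v,\lambda)-\partial_XH(t,X,v,\lambda)\,\delta X\Big]dt.\tag{2}$$

### C. Differential Flatness

Flatness of (1) is closely tied to the chained form [10], [11]. The following is assumed throughout.

**(A1)** Near every point there are coordinates $z$ with $\{z^1,z^2\}=\{\varphi^1,\varphi^2\}$ and functions $c_i(z)$, $c_1c_3\neq0$, such that

$$g_1=c_1\big(\partial_{z^1}+z^3\partial_{z^2}+\dots+z^n\partial_{z^{n-1}}\big)+c_2\partial_{z^n},\qquad g_2=c_3\partial_{z^n}.\tag{3}$$

For $n=3$ this is the setting of [1], where $\mathrm L_{g_2}\varphi=0$ and $\det(\mathrm L_{g_1}\varphi,\mathrm L_{[g_1,g_2]}\varphi)\ne0$. To see this, take $z^3=\mathrm L_{g_1}z^2/\mathrm L_{g_1}z^1$.

## III. Problem Statement

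Let $y_d$ be smooth and $e=y_d-y$. For constant weights $Q,\bar Q\succeq0$ and $M\succ0$, the optimal control problem (OCP) is to minimize

$$J=\tfrac12e^T\bar Qe\big|_{t=T}+\tfrac12\int_0^T\big(e^TQe+\dot e^TM\dot e\big)\,dt\tag{4}$$

over all solutions of (1) on $[0,T]$ with $x(0)=x_0$ and measurable inputs $|u^i|\le u^i_{\max}$.

The Riccati equation $-\dot P=Q-PM^{-1}P$, $P(T)=\bar Q$, has a symmetric solution on $[0,T]$, see [3]. The weights of [1] correspond to $P\equiv\bar Q$. Define

$$w(t,y)=\dot y_d+M^{-1}P\,(y_d-y).$$

Write $\langle v,v'\rangle=v^TMv'$, with norm $\|\cdot\|$. Put $a=\mathrm L_{g_1}\varphi$ and $d=a/\|a\|$. Let $(d,d^\perp)$ be a positively oriented orthonormal frame for this product, and set

$$\begin{gathered}\kappa=\frac{\langle w,a\rangle}{\|a\|^2},\qquad \mu=\|a\|(u^1-\kappa),\\ s_1=\langle w,d^\perp\rangle,\qquad s_{j+1}=\partial_ts_j+\kappa\,\mathrm L_{g_1}s_j,\\ b_j=\frac{\mathrm L_{g_1}s_j}{\|a\|},\qquad \alpha=s_{q+1},\qquad \beta=\mathrm L_{g_2}s_q .\end{gathered}\tag{5}$$

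Finally, let $s=(s_1,\dots,s_q)$.

**Lemma 3.1.** *Every trajectory satisfies*

$$\begin{aligned}\dot y&=w+\mu d-s_1d^\perp,\\ \dot s_j&=s_{j+1}+b_j\mu\qquad(j<q),\\ \dot s_q&=\alpha+\beta u^2+b_q\mu.\end{aligned}\tag{6}$$

*Where $\kappa\ne0$, one has $\beta\ne0$, and $\chi=(y,s)$ are time-dependent local coordinates. In these coordinates, $\partial_{s_k}d=0$ for $k\ge2$ and $\partial_{s_k}b_j=0$ for $k\ge j+2$.*

*Proof.* In the coordinates (3), the frame $(d,d^\perp)$ and the nonzero factor $m=c_1/\|a\|$ depend only on $z^3$. Moreover, $\partial_{z^3}d^\perp$ is a nonzero multiple of $d$, so $\partial_{z^3}s_1\ne0$ where $\kappa\neq0$. Since $\kappa g_1=\langle w,d\rangle g_1/\|a\|$, induction shows that $s_j$ depends only on $t,z^1,\dots,z^{j+2}$. For $j<q$, it also shows that $b_j$ depends only on $t,z^1,\dots,z^{j+3}$ and that
$$\partial_{z^{j+3}}s_{j+1}=\langle w,d\rangle\,m\,\partial_{z^{j+2}}s_j.$$
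Thus $\mathrm L_{g_2}s_j=0$ for $j<q$, which gives (6). The other claims follow because the change of coordinates is triangular with nonzero diagonal. ∎

The *singular manifold* $\mathcal S=\{(t,x):\kappa\ne0,\ s=0\}$ is invariant under the *singular feedback*

$$u^1=\kappa,\qquad u^2=-\alpha/\beta.\tag{7}$$

In this paper, a *singular arc* is a trajectory of (7) in $\mathcal S$.

## IV. Main Results

The first result removes the relation between the weights by the classical completion of squares.

**Theorem 4.1.** *Every admissible process satisfies*

$$J=\tfrac12e^TPe\big|_{t=0}+E,\qquad E=\tfrac12\int_0^T(\mu^2+s_1^2)\,dt.\tag{8}$$

*A singular arc on $[0,T]$ that respects the input bounds is the unique global minimizer for its initial state. Along it, $\dot e=-M^{-1}Pe$, and the costate of (4) is $-e^TP\,\mathrm d\varphi$.*

*Proof.* By the Riccati equation and (6),
$$e^TQe+\dot e^TM\dot e+\tfrac{d}{dt}(e^TPe)=\|\dot e+M^{-1}Pe\|^2=\|\dot y-w\|^2=\mu^2+s_1^2 .$$
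This proves (8), and a singular arc has $E=0$. Conversely, $E=0$ forces $\mu=0$ and $s=0$, hence (7) as long as $\kappa\ne0$. The closed loop has a unique solution. Finally, the costate of $E$ vanishes on the arc, and the costates of $J$ and $E$ differ by the differential of $\frac12e^TPe$. ∎

This settles only a two-dimensional set of initial states. To treat an open set, fix a nominal trajectory.

**(A2)** $\bar x$ is a smooth trajectory on $[0,T]$ whose output satisfies $\dot{\bar y}=w(t,\bar y)$ and whose inputs satisfy $0<|\bar u^1|<u^1_{\max}$ and $|\bar u^2|<u^2_{\max}$.

By (6), $\bar x$ is a singular arc. Any smooth trajectory that realizes $y_d$ with such inputs is an example, but the initial tracking error of $\bar x$ need not be small.

Put $\bar\chi=(\bar y,0)$. The map $(t,x)\mapsto(t,\chi)$ is a local diffeomorphism along the compact graph of $\bar x$ and is injective on it. Hence $\chi$ gives coordinates on a tube $\mathcal K=\{|\chi-\bar\chi(t)|\le\varepsilon_1\}$ around this graph. Choose $\varepsilon_1$ so small that on $\mathcal K$

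$$|\kappa|<u^1_{\max},\qquad |\beta|u^2_{\max}-|\alpha|\ge\gamma_0>0.\tag{9}$$

From now on, $\lambda=(\pi,p_1,\dots,p_q)$ is the costate of $E$, and

$$H=\tfrac12(\mu^2+s_1^2)+\pi(w+\mu d-s_1d^\perp)+\sum_{j<q}p_js_{j+1}+p_q(\alpha+\beta u^2)+\mu\sum_{j\le q}p_jb_j .$$

The switching function is $\xi=\beta p_q$. If $u^1$ is unsaturated, PMP gives

$$\dot\lambda=-\partial_\chi H,\qquad \mu=-\pi d-\sum_jp_jb_j.\tag{10}$$

Integrate (6), (10) backward with $u^2\equiv\pm u^2_{\max}$, starting from $y(\tau)=y_\tau$, $s(\tau)=0$, $\lambda(\tau)=0$. Let $\Phi_\pm(\tau,y_\tau)$ be the state reached at $t=0$. Then $\Phi_\pm(0,y)=(y,0)$, and at $\tau=0$ the $s_q$-component of $\partial_\tau\Phi_\pm$ is $-(\alpha\pm\beta u^2_{\max})\ne0$. For small $\varepsilon_0$, both maps therefore embed the set
$$\{0\le\tau<\varepsilon_0,\ |y_\tau-\bar y(0)|<\varepsilon_0\}.$$
Let $\Sigma$ be the union of the two three-dimensional images. The distance from $\mathcal S$ is measured by
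$$\rho=\max_{1\le j\le q}|s_j|^{1/(q+1-j)},\qquad \rho_0=\rho(0,x_0).$$

**Theorem 4.2.** *Assume (A1) and (A2). There are $\varepsilon_0>0$ and a neighborhood $\mathcal N$ of $\bar x(0)$ such that the following holds for every $x_0\in\mathcal N$.*

*(a) The OCP has exactly one global minimizer.*

*(b) The minimizer first meets $\mathcal S$ at a time $\tau<T$ and follows (7) on all of $[\tau,T]$. Moreover,*
$$\tau\asymp\rho_0,\qquad \min J-\tfrac12e^TPe\big|_{t=0}\asymp\rho_0^{\,2n-3}.$$

*(c) On $[0,\tau)$, the input $u^1$ is unsaturated and $u^2$ is bang-bang. The switching times can accumulate only at $\tau$.*

*(d) Let $\rho_0>0$. If $n=3$, or if $n$ is odd and $x_0\in\Sigma$, then $[0,\tau)$ is a single bang arc, determined by $\Phi_\pm(\tau,y_\tau)=x_0$. In all other cases, $u^2$ switches infinitely often.*

For $n=3$, the minimizer can be compared with the law

$$u^1=\kappa,\qquad u^2=\begin{cases}-u^2_{\max}\operatorname{sgn}(\beta s_1),&s_1\ne0,\\ -\alpha/\beta,&s_1=0.\end{cases}\tag{11}$$

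If $P\equiv\bar Q$, this is the candidate of [1] on $\mathcal K$. Indeed, the function $\dot\xi_2$ of [1], evaluated with the closed-form costate, equals $\kappa s_1\langle d^\perp,\mathrm L_{g_2}a\rangle=-\beta s_1$.

**Theorem 4.3.** *In Theorem 4.2, let $n=3$ and put $\gamma=|\beta|u^2_{\max}-\alpha\operatorname{sgn}s_1$. On the bang arc, the optimal inputs are*

$$u^1=\kappa-\frac{b_1s_1|s_1|}{2\gamma\|a\|}+O(|s_1|^3),\qquad u^2=-u^2_{\max}\operatorname{sgn}(\beta s_1).$$

*The cost of (11) exceeds the minimum by*

$$\frac{b_1^2\,|s_1|^5}{40\,\gamma^3}+O(s_1^6),$$

*where all quantities in the last expression are evaluated at $(0,x_0)$.*

Both theorems are proved in the appendix. Near $\bar x$, the sign rule of [1] for $u^2$ is thus exact, and no final bang arc occurs. The rule for $u^1$ needs a correction off $\mathcal S$.

## V. Example

### A. Steerable Axle

Let $g_1=\sin x^3\,\partial_{x^1}+\cos x^3\,\partial_{x^2}$, $g_2=\partial_{x^3}$, $\varphi=(x^1,x^2)$ and $M=I$. Then $\dot d=-u^2d^\perp$, $\dot d^\perp=u^2d$ and $b_1=-\langle Pd,d^\perp\rangle$. The coefficient of the fifth-order loss is therefore nonzero unless the heading is an eigenvector of $P(0)$.

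In the coordinates $(y,x^3)$, the costate $(\lambda_y,\xi)$ of $E$ satisfies

$$\dot\lambda_y=-P(u^1d-w),\qquad \dot\xi=-u^1\langle w-\lambda_y,d^\perp\rangle.\tag{12}$$

For this system, the bang-singular structure extends far from $\mathcal S$.

**Proposition 5.1.** *Fix $x_0$, and let $\dot{\bar y}=w(t,\bar y)$, $\bar y(0)=\varphi(x_0)$. Suppose that $0<|\dot{\bar y}|<u^1_{\max}$ on $[0,T]$ and that the initial heading is not perpendicular to $\dot{\bar y}(0)$. If $U=u^2_{\max}$ is large enough, every minimizer consists of at most one bang arc followed by a singular arc up to $T$.*

*Proof.* Consider the following comparison control: use $u^1=\kappa$, turn at full rate in the shorter direction until $s_1=0$, and then use (7). For large $U$, it is admissible from every state whose output is close to $\bar y$. Hence a minimizer has $E=O(1/U)$.

By (6) and (12), $y\to\bar y$ and $\lambda_y\to0$ uniformly as $U\to\infty$. Thus $\hat w=w-\lambda_y$ tends to $\dot{\bar y}$, and $u^1=\langle\hat w,d\rangle$ is unsaturated. The derivative $\dot{\hat w}=\partial_tw-Pw$ is bounded. The angle $\vartheta$ from $d$ to $\hat w$ therefore obeys

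$$\dot\vartheta=u^2+O(1),\qquad \dot\xi=-\tfrac12|\hat w|^2\sin2\vartheta.\tag{13}$$

Let $\phi=\operatorname{dist}(\vartheta,\pi\mathbb Z)$ and $G(\phi)=\int_0^\phi\sin^2$. The running cost is at least $\frac12|\dot{\bar y}|^2(\sin^2\phi-o(1))$. The comparison control bounds the cost remaining at time $t$ by

$$\frac{|\dot{\bar y}(t)|^2}{2U}\big(G(\phi(t))+o(1)\big).\tag{14}$$

Fix a small $\varepsilon>0$. Since $E=O(1/U)$, the first time $t_\varepsilon$ with $\phi\le\varepsilon$ is $O(1/U)$. If $\phi=\pi/2$ at an earlier time, the descent to $\varepsilon$ costs at least
$$\frac{|\dot{\bar y}(0)|^2}{2U}\big(G(\pi/2)-G(\varepsilon)-o(1)\big),$$
which contradicts (14) at $t=0$. If $\phi=\pi/2$ at a later time, the ascent from $\pi/4$ costs at least $c/U$, which contradicts (14) at $t_\varepsilon$. Hence $\cos\vartheta$ never vanishes.

On an interval where $\xi>0$, one has $u^2=-U$, so $\vartheta$ strictly decreases. By (13), $\dot\xi$ can then change sign only from negative to positive. Thus $\xi$ cannot vanish at both ends of the interval. The case $\xi<0$ is symmetric.

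Since $\xi(T)=0$, it follows that $\{\xi\ne0\}=[0,\tau)$ with $\tau=O(1/U)$. On $[\tau,T]$, (13) gives $u^1d=\hat w$, so $\dot\lambda_y=P\lambda_y$. As $\lambda_y(T)=0$, this yields $\lambda_y=0$ and $\dot y=w$. ∎

The weights used in [1] give $P=kI$ with $k>0$, so $b_1=0$. Put $\nu=\langle\lambda_y,d^\perp\rangle$ and $F=\ddot y_d+k\dot y_d$. On the bang arc, $d(t)$ is known, and the optimality system is linear with constant coefficients:

$$\begin{aligned}\dot\kappa&=\langle F,d\rangle-k(\kappa+\mu)-u^2s_1,&\dot\mu&=k\mu+u^2\nu,\\ \dot s_1&=\langle F,d^\perp\rangle+u^2\kappa,&\dot\nu&=ks_1-u^2\mu.\end{aligned}$$

Here $\kappa(0)$ and $s_1(0)$ are given, $\mu(\tau)=\nu(\tau)=0$, and $\tau$ solves the scalar equation $s_1(\tau)=0$. If $\mu\equiv0$, then $\nu\equiv0$ and $s_1\equiv0$. So also for these weights, (11) is not optimal for any $x_0\in\mathcal N$ with $s_1(0,x_0)\ne0$.

### B. Car

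Let $g_1=\cos x^3\,\partial_{x^1}+\sin x^3\,\partial_{x^2}+\tan x^4\,\partial_{x^3}$, $g_2=\partial_{x^4}$ and $\varphi=(x^1,x^2)$, with $|x^4|<\pi/2$. Then (A1) holds with $z^3=\tan x^3$ and $z^4=\tan x^4/\cos^3x^3$. Where $\cos x^3=0$, the roles of $x^1$ and $x^2$ are exchanged. Since $n=4$, under (A2) the optimal steering rate switches infinitely often for every $x_0\in\mathcal N$ with $\rho_0>0$.

## VI. Conclusion

Near an unsaturated singular arc with nonzero output velocity, the tracking problem has a unique global minimizer in every dimension and for unrelated weights. The minimizer reaches the singular manifold in finite time and stays there. A single bang arc does this from all nearby states exactly when $n=3$. The results do not cover singular arcs that saturate, or outputs that come to rest, as the reference simulated in [1] does.

## Appendix

### A. Two Lemmas

The first lemma compares a switching function with polynomials whose zeros are real. Its proof uses Pólya's factorization [12] and standard ideas on Chebyshev systems [13].

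**Lemma A.1.** *For each $N$ there are $\varepsilon,C>0$ with the following property. Let $\zeta'=A\zeta$ in $\mathbb R^q$ on a compact interval $I$ of length at most $\varepsilon$. Suppose that $A$ is measurable, $|A|\le N$, $A_{i,i+1}\ge1/N$, and $A_{ij}=0$ for $j>i+1$. Then*
$$C^{-1}\sum_{m=1}^q|\Pi_m|\le|\zeta_1|\le C\sum_{m=1}^q|\Pi_m|\quad\text{on }I,$$
*where each $\Pi_m$ is a constant times a product of $q-1$ linear factors with zeros in $I$.*

*Proof.* The fundamental matrix is close to the identity. It therefore factors as $LV$, with $L$ lower triangular and $V$ unit upper triangular, both Lipschitz and close to the identity. Then
$$V'V^{-1}=L^{-1}AL-L^{-1}L'.$$
The left side is strictly upper triangular, and the right side vanishes above the first superdiagonal. The rows of $V$ thus satisfy $V_i'=\omega_iV_{i+1}$ for $i<q$, where $\omega_i=A_{i,i+1}L_{i+1,i+1}/L_{ii}\asymp1$. Also $\zeta_1=L_{11}V_1v$ for a constant vector $v$.

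For $r_1<\dots<r_q$, let $\Delta(r_1,\dots,r_q)$ be the determinant with rows $V_1(r_j)$. Subtracting consecutive rows expresses $\Delta$ as an integral over $\prod_j[r_j,r_{j+1}]$. The integrand is the analogous determinant for $V_2$, of size $q-1$, times values of $\omega_1$. By induction, $\Delta$ is comparable to its value for $\omega_i\equiv1$, so
$$\Delta\asymp\prod_{i<j}(r_j-r_i).$$
If $V_1v'$ vanishes at $q-1$ distinct points $r_i$, it is a multiple of $\Delta(r_1,\dots,r_{q-1},\cdot)$. Its modulus is then comparable to a multiple of $\prod_i|r-r_i|$.

Take a finite set $Z\subset I$ with at least $q$ points, and signs $\sigma_r=\pm1$ with $\sigma_r\zeta_1(r)\ge0$. The polyhedral cone
$$\{v':\sigma_rV_1(r)v'\ge0\text{ for all }r\in Z\}$$
is pointed and contains $v$. So $v$ is a sum of at most $q$ vectors $v_m$ on extreme rays. Each $V_1v_m$ vanishes at $q-1$ points of $Z$, and the sum has no cancellation on $Z$. This proves the claim on $Z$, with constants independent of $Z$. Let $Z$ increase to a dense set. The polynomials are bounded at $q$ fixed points, so a subsequence converges. ∎

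The constant in the next inequality does not depend on how the zeros of the weight cluster.

**Lemma A.2.** *Let $\Pi$ be a real polynomial of degree less than $q$ with all its zeros in $[-1,1]$. Let $f\in W^{q,\infty}(-1,1)$ satisfy $|f^{(q)}|\le v_1+v_2+v_3$, where $v_i\ge0$, $v_1\le1$ and $|\Pi|\,v_3^2\le Y$. Then, for $0\le j<q$,*

$$|\Pi(0)|\,|f^{(j)}(0)|^2\le C\Big(\max_{[-1,1]}|\Pi|\int(f^2+v_2^2)+\int|\Pi|\,v_1+Y\Big),$$

*where $C$ depends only on $q$.*

*Proof.* By homogeneity in $(\Pi,Y)$, assume $\Pi(0)=1$. List the positive zeros as $r_1\le r_2\le\cdots$ and the negative ones as $r_{-1}\ge r_{-2}\ge\cdots$, with multiplicity. Let $m(r)\le1$ be the distance from $r$ to the set $Z$ consisting of the zeros and $\pm1$. Keep every second zero:
$$\Pi_\pm(r)=\prod_{i\ge1}(1-r/r_{\pm2i}).$$
We claim that

$$(\Pi_+\Pi_-)^2\,m\le|\Pi|\quad\text{on }[-1,1].\tag{15}$$

By symmetry, take $r\ge0$. Clearly $\Pi_-^2\le\prod_{i\ge1}(1-r/r_{-i})$. If $r_{2i}\le r$, then $|1-r/r_{2i}|\le|1-r/r_{2i-1}|$. If $r_{2i}>r$, then $|1-r/r_{2i}|$ is at most $|1-r/r_{2i+1}|$, or at most $1$ if $r_{2i}$ is the last zero. No odd index is used twice. At most one is unused, and its factor has modulus at least $m$. This proves (15).

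For $\sigma,\sigma'>0$,
$$\frac1{(1-r/\sigma)(1+r/\sigma')}=\frac{\sigma'}{\sigma+\sigma'}\,\frac1{1-r/\sigma}+\frac{\sigma}{\sigma+\sigma'}\,\frac1{1+r/\sigma'}.$$
Repeated use writes $1/(\Pi_+\Pi_-)$ as a convex combination of terms $1/\Gamma$, where $\Gamma$ is a subproduct of $\Pi_-$ or of $\Pi_+$. Multiply by $\Pi_+\Pi_-$. Collect the terms of the first kind in $K_+$ and the remaining terms in $K_-$. These polynomials satisfy $K_++K_-=1$ and
$$|K_\pm|\le|\Pi_+\Pi_-|\le\sqrt{|\Pi|/m}\qquad\text{for }0\le\pm r\le1 .$$

Fix a smooth cutoff $0\le\psi\le1$, supported in $(-1,1)$ and equal to $1$ near $0$. Define $K=\pm\psi\,r^{q-1-j}K_\pm$ for $\pm r>0$. At $0$, only the derivative of order $q-1-j$ jumps, and its jump is $(q-1-j)!$. Integration by parts on both half-intervals gives
$$|f^{(j)}(0)|\le\int|K^{(q)}|\,|f|+\int|K|\,(v_1+v_2+v_3).$$
Since $\int m^{-1/2}\le C$, equivalence of norms on polynomials gives $|K|+|K^{(q)}|\le C\max|\Pi|^{1/2}$. This handles $f$ and $v_2$. Also $\int|K|v_3\le C\sqrt Y$.

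For $v_1$, let $\nu>0$. Where $|\Pi|m>\nu^2$, one has $|K|\le|\Pi|/\nu$. To treat the remaining set, cut each gap of $Z$ at its midpoint. On a half-gap with endpoint $r_*\in Z$, let $r'$ be the point farthest from $r_*$ with $|\Pi|m\le\nu^2$. For $r$ between $r_*$ and $r'$, every zero satisfies $|r-r_i|\le2|r'-r_i|$. The integral of $|K|$ between these two points is thus at most $C\sqrt{|\Pi(r')|m(r')}\le C\nu$. Hence
$$\int|K|v_1\le\nu^{-1}\int|\Pi|v_1+C\nu .$$
Minimizing over $\nu$ completes the proof. ∎

### B. Proof of Theorem 4.2

The neighborhood $\mathcal N$ is shrunk finitely many times. The case $\rho_0=0$ follows from Theorem 4.1, so let $\rho_0>0$. By (8), it suffices to minimize $E$.

**Step 1: Two estimates.**

*(i) Suppose a trajectory lies in $\mathcal K$ on an interval $I$ of length $h\le1$, and $\frac12\int_I(\mu^2+s_1^2)\le h^{2q+1}$. Then $\rho\le C_1h$ on $I$.*

Indeed, $\int_I|\mu|\le Ch^{q+1}$. Let $\Pi$ be the polynomial of degree less than $q$ with $\Pi^{(j-1)}=s_j$ at the left endpoint. By (6), $|s_j-\Pi^{(j-1)}|\le Ch^{q+1-j}$ on $I$. Hence $\int_I\Pi^2\le Ch^{2q+1}$, and rescaling gives $|\Pi^{(j-1)}|\le Ch^{q+1-j}$.

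*(ii) From any $(t,\chi)$ with $|\chi-\bar\chi(t)|$ small, some admissible control has remaining cost at most $C_2\rho^{2q+1}$.*

If $\rho=0$, use (7). Otherwise put $h=N\rho$ with $N\ge1$. Let $\Pi$ be the polynomial of degree less than $2q$ with $\Pi^{(j-1)}(t)=s_j$ and $\Pi^{(j-1)}(t+h)=0$ for $j\le q$, continued by zero after $t+h$. Then $|\Pi^{(k)}|\le CN^{-1}h^{q-k}$ for $k\le q$. Fix $N$ with $C/N\le\gamma_0$. Take $\mu=0$ and $u^2=(\Pi^{(q)}-\alpha)/\beta$ up to time $T$, so that $s_1=\Pi$. By Gronwall's inequality, the trajectory stays in $\mathcal K$. By (9), the control is admissible.

**Step 2: Existence.** Consider any admissible process with $E\le C_2\rho_0^{2q+1}$. By (ii), such processes exist. Let $[0,t_1]$ be the maximal interval on which it stays in $\mathcal K$. Velocities are bounded there, so $t_1\ge c$. Estimate (i) with $h=C_2^{1/(2q+1)}\rho_0$ gives $\rho\le C\rho_0$ on $[0,t_1]$. By (6),
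$$|y-\bar y|\le C\big(|y(0)-\bar y(0)|+E^{1/2}\big).$$
Hence $t_1=T$, and $\max|\chi-\bar\chi|\to0$ as $x_0\to\bar x(0)$.

A minimizing sequence can therefore be taken in the compact set $\mathcal K$. Along a subsequence, the states converge uniformly and the inputs converge weakly in $L^2$. The dynamics and $\mu$ are affine in the inputs, so the limit is admissible and minimizes $E$.

**Step 3: Arrival in finite time.** The argument adapts the scaling idea familiar from Fuller-type problems [7], [9]. For a minimizer, put
$$W(t)=\tfrac12\int_t^T(\mu^2+s_1^2),\qquad \omega=W^{1/(2q+1)}.$$
Optimality and (ii) give $\omega\le C_3\rho$. Fix $\eta\in(0,1)$ with $C_1C_3\eta<1$. If $\omega(t)>0$, let $h=\eta\,\omega(t)$, so that $C_1h<\rho(t)$. Provided $t+h\le T$, (i) shows that $W(t)-W(t+h)>h^{2q+1}$. Thus
$$\omega(t+h)\le(1-\eta^{2q+1})^{1/(2q+1)}\,\omega(t).$$
Under iteration, the step lengths have sum at most $C\omega(t)$. Starting from $t=0$, this shows that $W$ has a first zero $\tau\le C\rho_0<T/2$. Starting from any $t\le\tau$, it gives

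$$\ell:=\tau-t\le C\omega(t)\le C\rho(t).\tag{16}$$

On $[\tau,T]$, one has $\mu=s_1=0$. Hence $s=0$ and (7) holds there.

**Step 4: Upper bounds on the costate.** Apply PMP with the original inputs. It gives $|\dot\lambda|\le C(|\lambda|+|\mu|+|s_1|)$ and $\lambda(T)=0$. So $\lambda=0$ on $[\tau,T]$, and $|\lambda|\le CE^{1/2}$. By (9), $u^1$ is unsaturated, and (10) holds.

Call a solution of (6), (10) in $\mathcal K$ an *entering arc* if $|\mu|\le1$, $|u^2|\le u^2_{\max}$, and $s=0$, $\lambda=0$ on $[\tau,T]$ for a small $\tau$. Minimizers are entering arcs. So are the solutions defining $\Phi_\pm$, continued by (7).

For an entering arc, let $\Lambda=\max_{[t,\tau]}|\lambda|$. Backward integration gives
$$|s_j|\le C(\ell^{q+1-j}+\ell\Lambda),\qquad \Lambda\le C\ell\max_{[t,\tau]}|s_1|.$$
For small $\tau$, it follows that

$$|s_j|\le C\ell^{q+1-j},\qquad |\lambda|+|\mu|\le C\ell^{q+1}.\tag{17}$$

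With (16), this proves (b) for every minimizer.

By Lemma 3.1, the costate equations have the form

$$\begin{aligned}\dot p_1&=-s_1+O(|\pi|+|p_q|+|\mu||\lambda|),\\ \dot p_k&=-(1+O(\mu))\,p_{k-1}+\sum_{j\ge k}O(\mu)\,p_j+O(1)\,p_q\qquad(k\ge2),\\ \dot\pi&=O(|\pi|+|p_q|+|\mu||\lambda|).\end{aligned}\tag{18}$$

For $k\ge2$, the vector $(p_k,\dots,p_q)$ solves a linear system forced by $p_{k-1}$. Gronwall's inequality and induction give $|p_k|\le C\ell^{q+k}$, and then $|\pi|\le C\ell^{2q+1}$. Consequently,

$$|\xi|\le C\ell^{2q},\qquad \dot p_1=-s_1+O(\ell^{2q}),\qquad \dot p_k=-p_{k-1}+O(\ell^{2q})\quad(k\ge2).\tag{19}$$

**Step 5: A lower bound and the switching times.** Along a minimizer, the minimum condition and (9) give $p_q(\alpha+\beta u^2)\le0$. By (6), (17) and (19),
$$\frac d{dt}\sum_jp_js_j=-s_1^2+p_q(\alpha+\beta u^2)+O(\ell^{2q+1}).$$
Integration and (16) yield

$$\sum_jp_js_j\ge2W(t)-C\ell^{2q+2}\ge c\,\ell^{2q+1}.\tag{20}$$

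In view of (17), this implies

$$\max_k\ \ell^{-q-k}|p_k|\ge c\qquad\text{on }[0,\tau).\tag{21}$$

Now take any entering arc that satisfies (21). Fix $t_*<\tau$, let $\ell_*=\tau-t_*$, and put
$$\zeta_i=(-1)^i\,\ell_*^{-(2q+1-i)}\,p_{q+1-i}\qquad\text{for }|t-t_*|\le\ell_*/2,\ t\ge0 .$$
In the variable $t/\ell_*$, the vector $\zeta$ solves a system as in Lemma A.1, with a uniform $N$. The first $q-1$ rows come from (18). The last row can be taken as $\zeta_q'\zeta^T/|\zeta|^2$, which is bounded by (17), (19) and (21). For a fixed small $\varepsilon$, it follows that

$$|\xi|\asymp\sum_m|\Pi_m|\qquad\text{for }|t-t_*|\le\varepsilon\ell_*,\ t\ge0.\tag{22}$$

The same argument applies in any independent variable $r$ with $dr/dt\asymp1$, and then gives polynomials in $r$.

The $\Pi_m$ are not all zero, since $\zeta_1\equiv0$ would force $\zeta\equiv0$. So the zeros of $\xi$ are isolated in $[0,\tau)$, which proves (c).

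**Step 6: Uniqueness.** We prove the following claim.

*Let two entering arcs start at the same state near $\bar x(0)$, with sufficiently small junction times. Suppose that the first is an extremal satisfying (21). Then the second has strictly larger cost, unless the two coincide.*

Near $t=0$, both arcs lie in one chart (3), and $\dot z^1$ is bounded away from zero. Replacing $z^j$ by $(-1)^jz^j$ if necessary, assume $\dot z^1>0$. Use $r=z^1$ as the independent variable and $\theta=dt/dr$ as the first input. The dynamics become

$$t'=\theta,\qquad (z^j)'=z^{j+1}\quad(2\le j<n),\qquad (z^n)'=c_2/c_1+c_3\theta u^2 .$$

Only the last equation is nonlinear.

Let $r_a$ be the initial value of $r$, and let $r_b$ be the larger of its two junction values. The length $\Delta=r_b-r_a$ is small. For either arc,
$$E=\tfrac12\int_{r_a}^{r_b}\|R\|^2dr,\qquad R=\sqrt\theta\,(\dot y-w).$$
Here $R$ is a smooth function of $(r,t,z^2,z^3,\theta)$. For both arcs, these arguments stay in a small ball around their initial values on $\bar x$. At the center, $R=0$ and $\partial R/\partial(z^3,\theta)$ is invertible.

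Express the first extremal in the coordinates $z$, with costate components $\lambda_j$ and Hamiltonian $H^z$. Put $\lambda_0=-H^z$ along it. The Hamiltonian for the variable $r$ is
$$\hat H=\theta(H^z+\lambda_0)-\lambda_1=\tfrac12\|R\|^2+\lambda_0\theta+\sum_{j=2}^{n-1}\lambda_jz^{j+1}+\lambda_n\big(c_2/c_1+c_3\theta u^2\big).$$
Since $\partial_{u^1}H^z=0$ and $dH^z/dt=\partial_tH^z$, the covector $(\lambda_0,\lambda_2,\dots,\lambda_n)$ solves the costate equation for $\hat H$, and $\partial_\theta\hat H=0$. This covector vanishes at $r_b$. Also $\lambda_nc_3=\xi$, and the minimum condition gives $\xi\,\delta u^2=|\xi||\delta u^2|$.

Take differences at equal $r$, and set
$$D=\int_{r_a}^{r_b}\big(|\delta\theta|^2+|\delta z^3|^2+|\xi||\delta u^2|\big)\,dr.$$
Then $|\delta t|^2+|\delta z^2|^2\le\Delta D$. By Taylor's formula, the integrand of (2) for $\hat H$ is at least
$$\tfrac12\|\delta R\|^2+c|\xi||\delta u^2|-C\|R\|\,\big|\delta(t,z^2,z^3,\theta)\big|^2-C|\xi|\big(|\delta z|^2+|\delta\theta|^2\big).$$
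Invertibility of the Jacobian gives
$$\|\delta R\|^2\ge c\big(|\delta\theta|^2+|\delta z^3|^2\big)-C\big(|\delta t|^2+|\delta z^2|^2\big).$$
Since $R$, $\xi$ and $\Delta$ are small, we obtain

$$\tilde E-E\ge cD-C\Delta Y,\qquad Y=\max_{[r_a,r_b]}|\xi||\delta z|^2.\tag{23}$$

It remains to bound $Y$. Put $f=\delta z^3$. Then $f^{(j)}=\delta z^{3+j}$ for $j<q$, and
$$|f^{(q)}|\le C\big(|\delta u^2|+|\delta\theta|+|\delta z|\big).$$
Extend all differences by zero for $r<r_a$. As $\delta z(r_a)=0$, the function $f$ remains in $W^{q,\infty}$.

Fix $r$ before the junction of the first arc, and let $h$ be a small fixed multiple of $\ell=\tau-t(r)$. Then $h\le C\Delta$. Relation (22), with polynomials in $r$, holds on $[r-h,r+h]\cap[r_a,r_b]$. This set contains $[r,r+h]$, so (19) gives $|\Pi_m|\le Ch^{2q}$ on all of $[r-h,r+h]$.

Apply Lemma A.2 to each nonzero $\Pi_m(r+h\,\cdot)$ and to a fixed multiple of $h^{-q}f(r+h\,\cdot)$. Take $v_1,v_2,v_3$ proportional to $|\delta u^2|,|\delta\theta|,|\delta z|$. Summing over $m$ gives, for $j<q$,
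$$|\xi(r)||f^{(j)}(r)|^2\le Ch^{2(q-j)}\big(h^{-1}D+Y\big)\le C\Delta D+C\Delta^2Y.$$
The component $\delta z^2$ was bounded above, and $\xi=0$ after the junction. Hence $Y\le C\Delta D+C\Delta^2Y$, so $Y\le C\Delta D$.

Now (23) gives $\tilde E-E\ge cD$. If $D=0$, the arcs agree up to $r_b$, and afterwards both follow (7). This proves the claim. Applied to two minimizers, it proves (a).

**Step 7: The number of arcs.** If $q=1$, then (20) gives $p_1s_1>0$ on $[0,\tau)$. So $u^2=-u^2_{\max}\operatorname{sgn}(\beta s_1)$ is constant there.

For general $q$, we use a parity argument of the kind in [6]. Suppose an entering arc has a constant bang input on $(t_1,\tau)$, and let $\sigma=\operatorname{sgn}(\beta u^2)$. By (9), $\sigma(\alpha+\beta u^2)\asymp1$. Backward integration of (6) and (19), using (17), gives

$$(-1)^{q+1-j}\sigma s_j\asymp\ell^{q+1-j},\qquad (-1)^q\sigma p_k\asymp\ell^{q+k}\qquad\text{on }[t_1,\tau).\tag{24}$$

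The minimum condition is $\sigma p_q\le0$.

A minimizer with finitely many switchings has a maximal last bang arc $(t_1,\tau)$. By (24), $q$ is odd. Also $p_q(t_1)\ne0$, so maximality forces $t_1=0$. Thus $x_0=\Phi_\pm(\tau,y(\tau))$, and $x_0\in\Sigma$ once $\mathcal N$ is small enough.

Conversely, let $q$ be odd and $x_0\in\Sigma\cap\mathcal N$. By (24), the corresponding entering arc satisfies both the minimum condition and (21). Fix $\varepsilon_0$ so small that Step 6 applies to it, and choose $\mathcal N$ afterwards. Comparison with the minimizer shows that the two coincide. This proves (d). ∎

### C. Proof of Theorem 4.3

The formula for $u^2$ was obtained in Step 7. On the bang arc, $\frac d{dt}|s_1|=-\gamma+O(\ell^2)$, so $|s_1|=\gamma\ell+O(\ell^2)$. From (19), (10) and $|\pi|\le C\ell^3$,

$$p_1=\frac{s_1|s_1|}{2\gamma}+O(\ell^3),\qquad \mu=-b_1p_1+O(\ell^3).\tag{25}$$

This gives the formula for $u^1$.

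Let a tilde mark the process generated by (11). It has $\tilde\mu=0$ and uses the same bang input up to its junction time $\tilde\tau$. Up to $\min(\tau,\tilde\tau)$, Gronwall's inequality gives $|\delta\chi|\le C\int|\mu|\le C\tau^3$. Along both bang arcs, $|s_1|$ decreases at a rate of at least $\gamma_0/2$. Hence $|\tau-\tilde\tau|\le C\tau^3$, and $|\delta\chi|\le C\tau^3$ holds up to $\max(\tau,\tilde\tau)$.

The integrand of (2) equals
$$\tfrac12\mu^2+\tfrac12|\delta s_1|^2+O\Big(|\lambda|\big(|\mu||\delta\chi|+|\delta\chi|^2+|\delta u^2|\big)\Big).$$
It vanishes after $\max(\tau,\tilde\tau)$. The product $|\lambda||\delta u^2|$ is nonzero only for $\tilde\tau\le t\le\tau$, where $|\lambda|\le C\tau^6$. Using (17) and (25), with $b_1$ and $\gamma$ evaluated at $(0,x_0)$,
$$\tilde E-E=\tfrac12\int_0^\tau\mu^2\,dt+O(\tau^7)=\frac{b_1^2\gamma^2\tau^5}{40}+O(\tau^6).$$
Substituting $\tau=|s_1|/\gamma+O(s_1^2)$ completes the proof. ∎
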